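# A Converse to the Maximum Principle for Regular Extremals of Cooperative Infinite Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the maximum principle of Aseev, Kryazhimskii and Tarasyev for infinite horizon problems with logarithmic utility can be strengthened. We consider regular extremals: the trajectory is unbounded and has positive velocity, and the maximum condition determines the control uniquely.

For cooperative systems, to which the principle extends, no first order necessary condition can reject such an extremal. It becomes the unique global optimum after a $C^1$ cooperative change of the dynamics that preserves values and first derivatives along the trajectory. In this class all but one of the components of the adjoint function can be prescribed as arbitrary smooth positive functions. The Cauchy-type formula can also fail while both standard transversality conditions hold.

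If the whole Jacobian is nonnegative, there is a further necessary condition: optimality in an explicit bottleneck problem. Under a nondegeneracy assumption it is the only obstruction, up to an arbitrarily small loss of utility. Under an additional inequality at large times it gives an exact criterion for unique optimality.

## 1. Statement of the problem

We study the following problem $(P)$, taken from [3]:

$$\dot x=f(x,u)=f_0(x)+\sum_{k=1}^m f_k(x)u^k,\qquad u\in U,\qquad x(0)=x_0; \tag{1}$$

$$J(x,u)=\int_0^\infty e^{-\rho t}\big(\ell(x)+g(u)\big)\,dt\to\max,\qquad \ell(x)=\sum_{i=1}^n\gamma_i\ln x^i. \tag{2}$$

The set $U\subset R^m$ is convex and compact, $g$ is concave and continuous, and $\rho$, $\gamma_i$, $x_0^i$ are positive. Controls are measurable. Inequalities between vectors or matrices are componentwise. The vector fields are $C^1$ on $X=\{x\ge x_0\}$; their extension outside $X$ plays no role. We write $f^i$ for the coordinates of $f$ and $\gamma/x$ for the gradient of $\ell$.

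We use the following hypotheses on $X\times U$:

**(H1)** $f\ge0$;

**(H2)** $\langle x,f(x,u)\rangle\le C(1+\|x\|^2)$;

**(H3)** $f(x_0,u_0)>0$ for some $u_0\in U$;

**(H4)** $\partial f^i/\partial x^j\ge0$ for all $i,j$;

**(C)** $\partial f^i/\partial x^j\ge0$ for all $i\ne j$.

Let $\mathcal M$ be the class of systems satisfying (H1)–(H4). Let $\mathcal C\supset\mathcal M$ be the class of *cooperative* systems, which satisfy (H1)–(H3) and (C). In [3], (H4) is required only along admissible pairs; here it is imposed on all of $X\times U$.

Put

$$\mathcal H(x,t,u,\psi)=\langle\psi,f(x,u)\rangle+e^{-\rho t}(\ell(x)+g(u)),\qquad H=\max_{u\in U}\mathcal H .$$

For an admissible pair $(x_*,u_*)$ let $A(t)=f_x(x_*(t),u_*(t))$. Theorem 1 of [3] gives an optimal pair under (H1) and (H2). Theorem 2 of [3] states that under (H1)–(H4) each optimal pair has an adjoint function $\psi$ with

$$\dot\psi=-A(t)^*\psi-e^{-\rho t}\,\gamma/x_*(t)\quad\text{a.e.}; \tag{3}$$

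$$\mathcal H(x_*(t),t,u_*(t),\psi(t))=H(x_*(t),t,\psi(t))\quad\text{a.e.}; \tag{4}$$

$$\lim_{t\to\infty}H(x_*(t),t,\psi(t))=0; \tag{5}$$

$$\psi(t)\ge0 . \tag{6}$$

The same conclusion holds in $\mathcal C$. Indeed, by Remark 3 of [3], (H4) serves only to make the finite horizon adjoint functions nonnegative. Under (C) these solve, in reversed time, a cooperative linear system with positive forcing and zero initial value, so they are again nonnegative. For $n=1$ condition (C) is empty, and this is the extension noted in that remark.

Halkin [7] showed that the natural conditions at infinity can fail, and much work has gone into supplementing (3) and (4). Condition (5) goes back to Michel [12]. Corollaries 1 and 2 of [3] give, respectively,

$$\psi(t)\to0\qquad\text{and}\qquad\langle x_*(t),\psi(t)\rangle\to0, \tag{7}$$

when $\dot x_*$, respectively $A$, has a positive constant lower bound. More general monotone problems are treated in [1], [2], [8]. Under growth bounds on neighbouring trajectories [2], [4], one has the Cauchy-type formula

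$$\psi(t)=\int_t^\infty e^{-\rho s}\,Y(s,t)^*\big(\gamma/x_*(s)\big)\,ds, \tag{8}$$

where $Y$ is the transition matrix of $\dot y=A(t)y$. Khlopin [9], [10] removes the growth bounds by using limits along neighbouring trajectories. He also shows that (8) may fail although the integral converges absolutely [9, Section 3.2].

Such counterexamples refute one condition at a time. We aim to treat all conditions based on first order data at once. Call a system $\tilde f$ of the form (1) *tangent* to $f$ along $x_*$ if

$$\tilde f(x_*(t),u)=f(x_*(t),u),\qquad \tilde f_x(x_*(t),u)=f_x(x_*(t),u)\qquad\text{for all }t\ge0,\ u\in U .$$

The data $x_0,U,g,\rho,\gamma$ stay fixed. A *first order condition* is a property of a system and an admissible pair that is unchanged on passing to a tangent system. It may involve the whole half-line in any way. The existence of $\psi$ satisfying any selection of (3)–(8) is an example.

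An admissible pair is *growing* if $x_*$ is unbounded and each $\dot x_*^i$ is essentially bounded away from zero on bounded intervals. This is weaker than the hypothesis of Corollary 1 of [3]. A *regular extremal* is a triple $(x_*,u_*,\psi)$ satisfying (3)–(6) such that the pair is growing and, for every $t$, the function $\mathcal H(x_*(t),t,\cdot,\psi(t))$ has a single maximizer. The last requirement is automatic if $g$ is strictly concave.

Theorem 1 shows that every regular extremal in $\mathcal C$ is optimal for a tangent system in $\mathcal C$. Theorem 2 constructs problems with a prescribed adjoint function. Theorem 3 treats $\mathcal M$, where the answer is different. The systems we construct are $C^1$, as in [3], and no higher smoothness is claimed. Bounded trajectories and controls with jumps are not covered.

Asking whether a multiplier rule can be improved is in the spirit of Gould and Tolle [6]. Building a growth model around prescribed behaviour is in the spirit of Boldrin and Montrucchio [5]. Our optimality proofs use verification functions in the sense of Krotov [11], and fitting dynamics to such a function is the idea of converse optimality; see, for example, [13]. Here the fitting must preserve the first order data, the utility and the sign conditions on an unbounded domain.

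By (H1) and (H2), trajectories stay in $X$ and grow at most exponentially. Hence the tails of (2) tend to zero uniformly over all controls and all systems $\tilde f$ with $0\le\tilde f\le f$.

## 2. Construction of a verification function and auxiliary results

Fix $f\in\mathcal C$ and a regular extremal. The unique maximizer depends continuously on $t$, so we may take $u_*$ continuous. Then $x_*$ and $\psi$ are $C^1$ and $\dot x_*>0$. Also $\psi>0$: at a zero of $\psi_i$, conditions (3), (6) and (C) would give $\dot\psi_i<0$, contradicting (6). The function $p=e^{\rho t}\psi$ satisfies

$$\dot p=\rho p-A^*p-\gamma/x_* . \tag{9}$$

We measure each coordinate by the time at which $x_*$ reaches it. For $x\in X$ define $s_i=s_i(x)$ by $x_*^i(s_i)=x^i$, and put $s_i=\infty$ if there is no solution. Let

$$\tau(x)=\min_i s_i,\qquad d(x)=\max_i s_i-\tau(x),\qquad \Pi=\{x\in X:\ d(x)<\infty\}.$$

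Some coordinate of $x_*$ is unbounded, so $\tau$ is finite and locally Lipschitz on $X$. The orbit of $x_*$ is the closed set $\Gamma=\{d=0\}$. For $\sigma\in[0,\infty)^n$ write $x[\sigma]=(x_*^1(\sigma_1),\dots,x_*^n(\sigma_n))$.

On the box $\Pi$ define

$$W(x)=\frac{H(x_0,0,\psi(0))}{\rho}+\sum_{i=1}^n\int_0^{s_i}p_i(t)\dot x_*^i(t)\,dt,$$

$$P(x)=\nabla W(x)=(p_1(s_1),\dots,p_n(s_n)),$$

$$r(x,u)=\langle P(x),f(x,u)\rangle+\ell(x)+g(u)-\rho W(x).$$

Then $P>0$, $W\ge W(x_0)$, and $r$, $r_x$ are continuous on $\Pi\times U$.

**Lemma 1.**

*(a) We have $r(x_*(t),u)\le0$, with equality exactly when $u=u_*(t)$.*

*(b) We have $J(x_*,u_*)=W(x_0)$.*

*(c) If $d(x_k)\to0$, $\tau(x_k)\to t<\infty$ and $r(x_k,u_k)\ge0$, then $u_k\to u_*(t)$ and $r(x_k,u_k)=o(d(x_k))$.*

**Proof.** At the point $(x_*(t),u_*(t))$, equation (9) gives

$$r_x=\dot p+A^*p+\gamma/x_*-\rho p=0 .$$

By (4), $u_*(t)$ is the only maximizer of $r(x_*(t),\cdot)$. Denote the maximum by $R(t)$. The difference $R(t')-R(t)$ lies between the values of $r(x_*(t'),v)-r(x_*(t),v)$ at $v=u_*(t)$ and $v=u_*(t')$. Both are $o(|t'-t|)$. Thus $R\equiv R(0)=0$, which is (a).

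It follows that

$$\rho e^{-\rho t}W(x_*(t))=H(x_*(t),t,\psi(t)),\qquad \frac d{dt}\big(e^{-\rho t}W(x_*)\big)=-e^{-\rho t}(\ell(x_*)+g(u_*)).$$

Together with (5), these identities give (b).

In (c) we have $x_k\to x_*(t)$, so (a) forces $u_k\to u_*(t)$. Put $y_k=x_*(\tau(x_k))$. The mean value theorem gives

$$0\le r(x_k,u_k)\le r(x_k,u_k)-r(y_k,u_k)=o(\|x_k-y_k\|)=o(d(x_k)).\qquad\square$$

**Lemma 2.** *Let $(x,u)$ be admissible for a tangent system. Let $V$ be a function such that $V(x_0)=W(x_0)$ and $V(x(\cdot))$ is locally absolutely continuous and bounded below. Put*

$$D(t)=\frac d{dt}V(x(t))+\ell(x(t))+g(u(t))-\rho V(x(t)).$$

*Suppose that, almost everywhere, $D<0$ when $x\notin\Gamma$ and $D\le r(x,u)$ when $x\in\Gamma$. Then $J(x,u)<J(x_*,u_*)$ unless the two pairs coincide.*

**Proof.** We have $D\le0$. Integration and Lemma 1(b) give

$$J(x,u)\le J(x_*,u_*)+\int_0^\infty e^{-\rho t}D\,dt .$$

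If $J(x,u)\ge J(x_*,u_*)$, then $D=0$ a.e. Hence $x=x_*(\tau)$ and $u=u_*(\tau)$ a.e., where $\tau=\tau(x(t))$. Tangency gives $\dot x=\dot x_*(\tau)$. Thus $\dot\tau=1$ and $\tau=t$. $\square$

**Lemma 3.** *Let $E(a,b)\in[0,\infty]$ be defined for $a>b\ge0$. Suppose that $E(a,b)=o(a-b)$ as $a-b\to0$, uniformly for bounded $a$. Then there is a $C^1$ function $\Theta(a,b)$, vanishing for $a\le b$, such that for $a>b\ge 0$*

$$\Theta_a>0,\qquad\Theta_b\le0,\qquad\Theta\ge\min\{E,1\}+(a-b)^2 .$$

**Proof.** For $k\ge1$ and $h>0$, let $e_k(h)$ be the supremum of $\min\{E,1\}/(a-b)$ over $a\le k$, $0<a-b\le h$. This function is finite and nondecreasing, and $e_k(0+)=0$. Put

$$m_k(h)=\frac1h\int_h^{2h}e_k,\qquad\omega_k(h)=\int_0^{2h}m_k,$$

and $\omega_k(h)=0$ for $h\le0$. The function $m_k$ is continuous and nondecreasing, with $m_k\ge e_k$ and $m_k(0+)=0$. So $\omega_k$ is $C^1$ and nondecreasing, and $\omega_k(h)\ge he_k(h)$.

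Fix a smooth nondecreasing function $\beta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The locally finite sum

$$\Theta(a,b)=(a-b)_+^2+\sum_{k\ge1}\beta(a-k+2)\,\omega_k(a-b)$$

has the required properties. For the lower bound, use a term with $k-1\le a\le k$. $\square$

We shall use that $\nabla\Theta=0$ on the diagonal, and that

$$a>b,\quad\Theta(a,b)\le1\quad\Longrightarrow\quad E(a,b)<\Theta(a,b),\quad a-b\le1 . \tag{10}$$

## 3. The main results

**Theorem 1 (converse of the maximum principle).** *Let $(x_*,u_*,\psi)$ be a regular extremal of a system $f\in\mathcal C$. Then there is a tangent system $\tilde f\in\mathcal C$, with $0\le\tilde f\le f$, for which $(x_*,u_*)$ is the unique optimal pair of $(P)$.*

**Remark 1.** Consequently, every first order condition that is necessary throughout $\mathcal C$ holds on every regular extremal. To reject such an extremal one must use more information about the system, as the hypotheses of [4] and the conditions of [9], [10] do.

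**Proof.** We slow down any coordinate that runs ahead of the others.

For $a>b\ge0$ let $E(a,b)$ be the supremum of

$$\frac{r(x,u)}{P_i(x)f^i(x,u)}$$

over all $x,u,i$ such that $s_i=\max_js_j=a$, $\tau(x)=b$ and $r(x,u)\ge0$. A quotient with zero denominator counts as $\infty$, and an empty supremum as $0$. Along a sequence as in Lemma 1(c), with $i$ fixed, the denominator tends to $p_i(t)\dot x_*^i(t)>0$. Hence Lemma 3 applies to $E$.

With the resulting $\Theta$, put

$$\chi_i(x)=\prod_{j\ne i}\big(1-\Theta(s_i,s_j)\big)_+^2,\qquad \tilde f^i(x,u)=\chi_i(x)f^i(x,u).$$

Here $\Theta(a,\infty)=0$ for finite $a$, and $\chi_i=0$ if $s_i=\infty$.

The functions $\chi_i$ are $C^1$ on $X$. Near a point with $s_i=\infty$ we have $s_i-\tau>1$, so $\chi_i$ vanishes identically. Near a point with $s_i<\infty=s_j$, the $j$th factor is identically $1$.

On $\Gamma$ we have $\chi_i=1$ and $\nabla\chi_i=0$, so $\tilde f$ is tangent to $f$. It is affine in $u$ and satisfies (H1)–(H3). Since $f^i\ge0$ and $\chi_i$ is nondecreasing in $x^j$ for $j\ne i$, it also satisfies (C).

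Next we show that along every trajectory of $\tilde f$,

$$x(t)\in\Pi,\qquad\Theta(s_i,s_j)<1\quad\text{for all }i,j. \tag{11}$$

These conditions are open and hold at $t=0$. Suppose they hold on $[0,T)$ with $T<\infty$. There $d\le1$ and $\tau$ is bounded, so all $s_i$ are bounded. Since $\dot s_j\ge0$, the function $\vartheta=\Theta(s_i,s_j)$, $i\ne j$, satisfies

$$\dot\vartheta\le\Theta_a\,\frac{\chi_if^i}{\dot x_*^i(s_i)}\le K(1-\vartheta)$$

for some constant $K$. Thus $1-\vartheta\ge e^{-KT}$, and (11) persists beyond $T$.

Now apply Lemma 2 with $V=W$. We have

$$D=r(x,u)-\sum_j(1-\chi_j)P_jf^j\le r(x,u).$$

Let $x\notin\Gamma$. If $r(x,u)<0$, then $D<0$. Otherwise put $a=s_i=\max_js_j$ and $b=\tau(x)$. By (10) and (11), $E(a,b)<\Theta(a,b)<1$. Therefore $P_if^i>0$ and

$$r(x,u)<\Theta(a,b)P_if^i\le(1-\chi_i)P_if^i .$$

Again $D<0$, and Lemma 2 completes the proof. $\square$

**Corollary 1.** *Let $f\in\mathcal C$ and let $g$ be strictly concave. A growing pair is optimal for some tangent system in $\mathcal C$ if and only if it satisfies (3)–(6) with some $\psi$.*

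**Proof.** Relations (3)–(6) are necessary in $\mathcal C$ and are the same for tangent systems. The converse is Theorem 1. $\square$

We now ask which adjoint functions occur. For $g=0$, formula (32) of [3] and an integration by parts give the necessary relation

$$\langle\psi(t),\dot x_*(t)\rangle=\int_t^\infty e^{-\rho s}\langle\gamma/x_*(s),\dot x_*(s)\rangle\,ds . \tag{12}$$

For the trajectories in the next theorem, (12) and positivity are the only restrictions on a smooth $\psi$.

**Theorem 2.** *Let $g=0$ and let $U$ be the unit ball of $R^{n+1}$. Let $x_*,\psi:[0,\infty)\to R^n$ be smooth positive functions satisfying (12). Suppose that $x_*$ is unbounded and $0<\dot x_*\le Cx_*$. Then there is a system in $\mathcal C$, with $x_0=x_*(0)$, that has a unique optimal pair, whose trajectory is $x_*$. For this pair, $\psi$ is the only function satisfying (3)–(6), and every continuous function satisfying (4) is pointwise parallel to $\psi$.*

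**Proof.** Define

$$k_i=\frac{e^{-\rho t}\gamma_i}{x_*^i\psi_i},\qquad\alpha_i=-\frac{\dot\psi_i}{\psi_i}-k_i,\qquad c^i=\ddot x_*^i-\alpha_i\dot x_*^i . \tag{13}$$

Differentiating (12) gives $\langle\psi,c\rangle=0$. Let $h_1(t),\dots,h_{n-1}(t)$ be a smooth basis of $\psi(t)^\perp$. Choose a smooth angle $\theta(t)$ with $\dot\theta>0$ so large that

$$|c^i|+\sum_j|h_j^i|\le\tfrac14\dot\theta\,\dot x_*^i\qquad\text{for all }i,t .$$

Put $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. For $u=(v,z)\in R^2\times R^{n-1}$ set

$$F(t,u)=\frac{3+\langle v,e\rangle}4\,\dot x_*+\frac1{\dot\theta}\Big(\langle v,e^\perp\rangle c+\sum_jz^jh_j\Big),\qquad u_*(t)=(e(t),0).$$

Then $\frac14\dot x_*\le F\le\frac54\dot x_*$ on $U$, and

$$F(t,u_*(t))=\dot x_*,\qquad \frac{\partial F^i}{\partial t}(t,u_*(t))=\ddot x_*^i-c^i=\alpha_i\dot x_*^i .$$

Let $x_*^q$ be an unbounded coordinate. With $\beta$ as in Lemma 3, define

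$$f^i(x,u)=\beta(s_q+2-s_i)\,F^i(s_i,u),$$

and $f^i=0$ where $s_i=\infty$. This system is $C^1$ and cooperative. It satisfies $0\le f\le\frac54Cx$ and $f(x_0,u)>0$, so it belongs to $\mathcal C$.

Near $\Gamma$ the factor $\beta$ equals $1$. Hence $A=\operatorname{diag}(\alpha_i)$, and (13) gives (3). The function

$$\langle\psi,F(t,u)\rangle=\tfrac14(3+\langle v,e\rangle)\langle\psi,\dot x_*\rangle$$

has $u_*(t)$ as its only maximizer, and (12) gives (5). We have obtained a regular extremal. Theorem 1 supplies the required system, and the passage to it does not affect (3)–(6).

If a continuous $\varphi$ satisfies (4), the coefficients of the $z^j$ in $\langle\varphi,F\rangle$ must vanish. So $\varphi$ is parallel to $\psi$. If $\varphi$ also satisfies (3), then

$$\frac d{dt}\langle\varphi-\psi,\dot x_*\rangle=\langle\varphi-\psi,c\rangle=0 .$$

Condition (5) makes this constant zero, and hence $\varphi=\psi$. $\square$

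**Corollary 2.** *In the class $\mathcal C$ there are problems with a unique optimal pair and a unique solution $\psi$ of (3)–(6) that have either of the following properties.*

*(a) For a given $n\ge2$, the components $\psi_2,\dots,\psi_n$ are arbitrarily prescribed smooth positive functions.*

*(b) We have $n=2$ and $A(t)\ge0$, and both conditions (7) hold. The integral in (8) converges absolutely, but the function it defines violates (4).*

**Proof.** (a) Take $x_*^1=e^t$. For $i\ge2$ take smooth $x_*^i\ge1$ with $0<\dot x_*^i\le1$ and

$$\sum_{i\ge2}\psi_i\dot x_*^i<\gamma_1e^{-\rho t}/\rho .$$

Then (12) defines a positive $\psi_1$, and Theorem 2 applies.

(b) Take $\rho=\gamma_1=\gamma_2=1$ and

$$x_*^1=e^t,\qquad x_*^2=\exp\frac{1-e^{-t}}{16},\qquad\psi_1=e^{-2t}Q,\qquad\psi_2=\frac{4e^{-t/2}}{x_*^2},$$

where $Q=1+e^{-t}/32-e^{-t/2}/4$. Both sides of (12) equal $e^{-t}+e^{-2t}/32$, and (7) is clear.

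In (13) we get $k_1=1/Q$ and $k_2=e^{-t/2}/4$. Since $3/4\le Q\le1$ and $\dot Q\le1/8$, we have $\alpha_1\ge1/2$. Also $\alpha_2\ge1/4$. By (13), the $i$th component of the integral in (8) equals

$$\psi_i(t)\Big(1-\exp\Big(-\int_t^\infty k_i\Big)\Big).$$

This is $\psi_1$ for $i=1$ and is smaller than $\psi_2$ for $i=2$. The resulting vector is never parallel to $\psi$, so it violates (4). $\square$

**Remark 2.** In the counterexample to (8) in [9], the utility is not monotone and the optimal trajectory is at rest. In (b) the utility is logarithmic and both coordinates increase strictly.

We turn to the class $\mathcal M$. Here (H4) forbids slowing a coordinate down because it has grown. Given a growing pair, consider the *bottleneck problem* $(B)$ of maximizing (2) subject to

$$\dot x=f_B(x,u):=f\big(x_*(\tau(x)),u\big),\qquad u\in U,\qquad x(0)=x_0 .$$

Its dynamics are locally Lipschitz and depend only on the values of $f$ on $\Gamma\times U$. The pair $(x_*,u_*)$ is admissible in $(B)$, and its optimality there is a first order condition. Write $\operatorname{val}$ for the supremum of (2) over the admissible pairs of a system.

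For a regular extremal put

$$N_j(t,\kappa)=\rho p_j(t)-\frac{\gamma_j}{x_*^j(t)}-\kappa\,\dot p_j(t).$$

By (9), $N_j(t,1)=(A^*p)_j$. We say that **(N)** holds at time $t$ if

$$N_j\Big(t,\frac{f^i(x_*(t),u)}{\dot x_*^i(t)}\Big)>0\qquad\text{for all }i,j\text{ and all }u\in U .$$

One may read $N_j$ as the net cost of holding a surplus unit of good $j$ while the bottleneck advances at speed $\kappa$.

**Theorem 3.** *Let $(x_*,u_*,\psi)$ be a regular extremal of $f\in\mathcal M$, and suppose that $A(t)$ has no zero column for any $t$.*

*(a) Every tangent $\tilde f\in\mathcal M$ satisfies $\operatorname{val}\tilde f\ge\operatorname{val}f_B$. In particular, the pair can be optimal for such a system only if it is optimal in $(B)$.*

*(b) There is a neighbourhood $\Omega$ of $\Gamma$ in $X$ with the following property. For each $\varepsilon>0$ there is a tangent $\tilde f\in\mathcal M$ with $\operatorname{val}\tilde f\le\operatorname{val}f_B+\varepsilon$, for which $(x_*,u_*)$ is the unique best pair among those staying in $\Omega$.*

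*(c) Suppose that (N) holds for all large $t$. Then $(x_*,u_*)$ is the unique optimal pair for some tangent system in $\mathcal M$ if and only if it is the unique optimal pair in $(B)$.*

*(d) If (N) holds for all $t\ge0$, then both properties in (c) hold.*

**Remark 3.** The assumption on $A$ is weaker than that of Corollary 2 of [3]. The proof of (a) uses only that the pair is growing. By (a) and (b), $\operatorname{val}f_B$ is the exact infimum of the optimal value over tangent systems in $\mathcal M$.

**Proof.** *Step 1: comparison.* Since $x\ge x_*(\tau(x))$, every tangent $\tilde f\in\mathcal M$ satisfies $\tilde f\ge f_B$. Let $\tilde x$ and $x_B$ be the trajectories of the two systems under one control. As $\tilde f$ is nondecreasing in $x$, Gronwall's inequality for $(x_B-\tilde x)_+$ gives $\tilde x\ge x_B$.

So each control earns at least as much for $\tilde f$ as for $f_B$, while $u_*$ earns the same. This proves (a) and the "only if" part of (c).

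*Step 2: choice of a tube.* Fix $T_0\in[0,\infty]$ such that (N) holds for all finite $t\ge T_0$. For (b) we may take $T_0=\infty$. Put

$$G(y,\xi,u)=\langle P(y),f(\xi,u)\rangle+\ell(y)+g(u)-\rho W(y).$$

Given $b\ge0$ and $\delta>0$, consider all $\sigma,\pi\in[b,b+\delta]^n$, $t\in[b,b+\delta]$, $\lambda\in[1-\delta,1]$, $u\in U$ and all $i,j$. If $\delta$ is small enough, uniformly for bounded $b$, then

$$G(x[\pi],x[\sigma],u)\ge0\quad\Longrightarrow\quad\dot x_*^j(t)\,N_j\Big(t,\frac{f^j(x[\sigma],u)}{\dot x_*^j(t)}\Big)\ge\delta, \tag{14}$$

$$b\ge T_0\quad\Longrightarrow\quad N_j\Big(t,\lambda\frac{f^i(x[\sigma],u)}{\dot x_*^i(b)}\Big)>0 . \tag{15}$$

Statement (15) follows from (N) by compactness. Suppose (14) failed along a sequence with $\delta_k\to0$, $b_k\to b$, $u_k\to u$ and $j$ fixed. Then $r(x_*(b),u)\ge0$, so $u=u_*(b)$. The product in (14) would tend to $\dot x_*^j(b)(A^*p)_j(b)>0$, a contradiction.

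Both statements persist when $\delta$ decreases. Hence they hold with a continuous nonincreasing function $\delta(b)\in(0,1]$. Define

$$w(b)=\int_b^\infty\delta(t)e^{-t}dt,\qquad\Omega=\{x\in X:\ d(x)<w(\tau(x))\}.$$

Then $0<w\le\delta$ and $-\delta\le w'<0$.

*Step 3: the systems.* By Lemma 1(c), Lemma 3 applies to

$$E(a,b)=\frac{4(a-b)^2+2\max\{r(x[\sigma],u)_+:\ \max_j\sigma_j=a,\ \min_j\sigma_j=b,\ u\in U\}}{w(b)^2}.$$

Let $\Theta$ be the resulting function, and let $\zeta(y)=1-(1-y)_+^2$. For $\nu=1,2,\dots$ define $\sigma_j=\sigma_j(x)$ by

$$\nu\sum_k\Theta(\sigma_j,s_k)-\zeta(s_j-\sigma_j)=0, \tag{16}$$

with $\Theta(\cdot,\infty)=0$ and $\zeta(\infty)=1$.

The left side of (16) is nondecreasing in $\sigma_j$. It is nonpositive at $\tau$ and nonnegative at $\min\{s_j,\tau+1\}$, so it has a root between these points. Its derivative at any root is positive: either $s_j-\sigma_j<1$ and $\zeta'>0$, or some $\Theta(\sigma_j,s_k)>0$ and then $\Theta_a>0$. Thus the root is unique.

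By the implicit function theorem, $\sigma_j$ is $C^1$ in $x$; terms containing an infinite $s_k$ are locally constant. It is nondecreasing in $x$, because the left side of (16) is nonincreasing in each $s_k$. Moreover, $\sigma_j=\tau$ exactly when $s_j=\tau$, so $\min_j\sigma_j=\tau$. On $\Gamma$ we have $\sigma_j=s_j$ and $\nabla\sigma_j=\nabla s_j$, since $\nabla\Theta=0$ there.

Put

$$\xi(x)=x[\sigma(x)],\qquad f^{(\nu)}(x,u)=f(\xi(x),u).$$

The map $\xi$ is nondecreasing and $x_0\le\xi(x)\le x$. Hence $f^{(\nu)}$ is a tangent system in $\mathcal M$ with $0\le f^{(\nu)}\le f$. From (16) and (10),

$$\Theta(\sigma_j,\tau)\le\min\{1,2(s_j-\sigma_j)\},\qquad0\le\sigma_j-\tau\le\min\{w(\tau)/2,\ \nu^{-1/2}\}. \tag{17}$$

*Step 4: verification.* Let

$$\pi_j=\min\{s_j,\tau+w(\tau)\},\qquad y=x[\pi],\qquad V(x)=W(y)+\langle P(y),x-y\rangle .$$

Then $\xi\le y\le x$. The function $V$ is locally Lipschitz on $X$, is at least $W(x_0)$, and equals $W$ on $\Omega$. Along a trajectory of $f^{(\nu)}$,

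$$\frac{dV}{dt}=\langle P(y),f(\xi,u)\rangle+\sum_j(x^j-y^j)\,\dot p_j(\pi_j)\,\dot\pi_j\quad\text{a.e.}$$

Concavity of $\ell$ therefore gives, in the notation of Lemma 2,

$$D\le G(y,\xi,u)-\sum_j(x^j-y^j)N_j(\pi_j,\dot\pi_j). \tag{18}$$

The sum vanishes in $\Omega$. If $x^j>y^j$, then $\dot\pi_j=(1+w'(\tau))\dot\tau$. Almost everywhere, $\dot\tau=f^i(\xi,u)/\dot x_*^i(\tau)$ for an index $i$ with $s_i=\tau$. So by (15) the sum is nonnegative whenever $\tau\ge T_0$.

We claim that $G(y,\xi,u)<0$ for $x\notin\Gamma$. Suppose otherwise. The function $G$ is additively separable in the coordinates of $y$, and $G(\xi,\xi,u)=r(\xi,u)$. Using (14), we get

$$G(y,\xi,u)=r(\xi,u)-\sum_j\int_{\sigma_j}^{\pi_j}\dot x_*^j(t)\,N_j\Big(t,\frac{f^j(\xi,u)}{\dot x_*^j(t)}\Big)dt\le r(\xi,u)-w(\tau)\sum_j(\pi_j-\sigma_j).$$

Choose $j$ with $\sigma_j$ maximal. Then $\sigma_j>\tau$, and (17) gives

$$\pi_j-\sigma_j\ge\min\{s_j-\sigma_j,\ w(\tau)/2\}\ge\tfrac12w(\tau)\Theta(\sigma_j,\tau).$$

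By (10) and the definition of $E$, we have $r(\xi,u)<\frac12w(\tau)^2\Theta(\sigma_j,\tau)$. Hence $G<0$, a contradiction.

On $\Gamma$ we have $D=r$. Lemma 2 now yields the following statement.

**(∗)** *For every $\nu$, each admissible pair of $f^{(\nu)}$ that stays in $\Omega\cup\{\tau\ge T_0\}$ and differs from $(x_*,u_*)$ is strictly worse than $(x_*,u_*)$.*

For $T_0=0$, this and Step 1 prove (d).

*Step 5: passage to the limit.* By (17), $f^{(\nu)}\to f_B$ locally uniformly. By Gronwall's inequality, the trajectories converge on bounded intervals, uniformly in the control. The uniform bound on the tails of (2) shows that the payoffs also converge uniformly in the control. Together with (∗), this proves (b).

Finally, let $T_0<\infty$ and let $(x_*,u_*)$ be the unique optimal pair in $(B)$. Suppose that every $f^{(\nu)}$ has an optimal pair $(x_\nu,u_\nu)\ne(x_*,u_*)$. The controls $u_\nu$ form a maximizing sequence for $(B)$.

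Pass to a subsequence converging weakly in $L^1$ on every bounded interval. Since $f_B$ is affine in $u$, the trajectories converge locally uniformly. Since $g$ is concave, the payoff is upper semicontinuous. The limit is therefore optimal in $(B)$, and so $x_\nu\to x_*$ locally uniformly.

For large $\nu$, the trajectory $x_\nu$ stays in $\Omega$ on $[0,T_0+1]$ and satisfies $\tau(x_\nu(T_0+1))\ge T_0$. As $\tau$ does not decrease along trajectories, this contradicts (∗). Optimal pairs exist, so $(x_*,u_*)$ is the unique one for some $f^{(\nu)}$. This proves (c). $\square$

We end with an example. It shows that optimality in $(B)$ does not follow from (3)–(8), and that (N) gives the exact threshold in a family of problems.

**Example.** Let $0\le a<1$ and $\varepsilon\ge0$. Consider

$$\dot x^i=u^i\,\frac{x^1+x^2}2,\qquad u^i\in[a,1],\qquad x^i(0)=1,\qquad i=1,2;$$

$$J=\int_0^\infty e^{-t}\big(2\ln x^1+6\ln x^2-3u^1-5u^2-\varepsilon\|u-(1,1)\|^2\big)dt\to\max .$$

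The system belongs to $\mathcal M$. Take

$$u_*=(1,1),\qquad x_*=e^t(1,1),\qquad\psi=e^{-2t}(3,5).$$

All entries of $A$ equal $1/2$, and $J(x_*,u_*)=0$. Also

$$\mathcal H(x_*,t,u,\psi)=e^{-t}\big(8t-\varepsilon\|u-u_*\|^2\big).$$

Relations (3)–(7) follow directly. So does (8), because $A$ has eigenvalues $0,1$ and $(2I-A)^{-1}\gamma=(3,5)$. For $\varepsilon>0$ the extremal is regular, and

$$N_1(t,\kappa)=e^{-t}(1+3\kappa),\qquad N_2(t,\kappa)=e^{-t}(5\kappa-1).$$

The speeds in (N) range over $[a,1]$, so (N) holds exactly when $a>1/5$. In that case, for every $\varepsilon>0$, the pair is the unique optimum for a tangent system in $\mathcal M$.

Now let $a<1/5$. The bottleneck system is $\dot x^i=u^i\min\{x^1,x^2\}$. Use the control $(a,1)$ on $[0,h]$ and $(a,a)$ afterwards. Then

$$x^1=e^{at},\qquad x^2=e^{at}+(1-a)\int_0^{\min\{t,h\}}e^{as}ds .$$

For $\varepsilon=0$ the payoff equals

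$$(1-a)\Big(\frac6{1+a}-5\Big)h+o(h),$$

which is positive for small $h$. The term with $\varepsilon$ costs at most $2\varepsilon$. Hence, for all small $\varepsilon>0$, the pair is optimal for no tangent system in $\mathcal M$. By Theorem 1 it is nevertheless the unique optimum for a tangent system in $\mathcal C$.

Finally, take $a=\varepsilon=0$ and any tangent system in $\mathcal C$. By tangency and (H1), the same control gives $x\ge(1,1)$ at all times and $x^2(t)\ge1+h+o(h)$ for $t\ge h$. Its payoff is at least $h+o(h)>0$. Thus uniqueness of the maximizer cannot be omitted from Theorem 1.
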